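# A SHORT PROOF OF THE ODE LIMIT FOR A FEEDFORWARD NETWORK OF LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A three layer classifier made of linear reward-inaction automata is considered, with independent, identically distributed labelled patterns. Thathachar and Phansalkar showed that its interpolated action probabilities converge weakly to the solution of an ODE as the learning parameter tends to zero. A short proof of this theorem is given. It consists of taking one conditional expectation and differentiating the square and the cube of the error. No tightness argument, martingale, stopping time or maximal inequality is used. The proof also gives an error bound on bounded time intervals which is uniform in the initial state and the pattern distribution.

## 1. Introduction

A piecewise linear classifier can be built from a layer of hyperplanes, a layer of AND units and a final OR unit. In [11] such a network is trained by Learning Automata (LA). The main theorem there, Theorem 2.1, states that the algorithm converges weakly to an ODE. Its proof is referred to the general theory of weak convergence [8].

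Limit theorems of this kind are classical [7,10], and the ODE for reward-inaction learning is the replicator equation [3]. The usual short proofs combine a martingale maximal inequality with Gronwall's lemma [4,12]. Proofs based on moments are given in [1,6] for continuous time chains. The closest to the present one is [6], where the variance and the bias are bounded separately and a union bound is taken over a grid of times.

The idea here is that the error is a Lipschitz function of time, so it cannot be large at one instant without being large on an interval. It is therefore enough to bound a single time integral of the mean square error. The ingredients are known:

- Differentiating a mean square error and conditioning at the last grid point is a standard device, used for example in [5].
- The exponential weight is that of Bielecki [2].
- Bounding the cube of a supremum by the integral of a square is an elementary case of the Gagliardo-Nirenberg inequality [9].

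The contribution is their combination into a short proof.

The network is as follows. The $j$th weight of the $i$th hyperplane is chosen from a finite set by an automaton $A_{ij}$, which uses its $n$th action with probability $p_{ijn}$. An automaton $B_{ij}$ decides whether the $j$th hyperplane enters the $i$th AND unit. Its action $z_{ij}\in\{0,1\}$ equals 1 with probability $q_{ij}$. Any subset of these connections may be present. At instant $k$ every LA acts, a labelled pattern is classified, and all the LA receive

$$r(k)=1 \text{ if the classification is correct},\qquad r(k)=0\text{ otherwise}.\tag{1.1}$$

The setting of [11] is assumed throughout:

**(A)** Given the past, the LA choose independently according to their current probabilities. The labelled pattern is independent of the past and of these choices, and has a fixed but arbitrary distribution.

Section 2 contains the algorithm and the proof. Section 3 compares the proof with earlier ones, and Section 4 concludes.

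## 2. ALGORITHM AND ANALYSIS

Let $\chi_{ijn}(k)$ be the indicator that $A_{ij}$ chooses its $n$th action at instant $k$. For a learning parameter $0<b<1$, the $L_{RI}$ algorithm is

$$p_{ijn}(k+1)=p_{ijn}(k)+b\,r(k)\,\big(\chi_{ijn}(k)-p_{ijn}(k)\big),\tag{2.1a}$$

$$q_{ij}(k+1)=q_{ij}(k)+b\,r(k)\,\big(z_{ij}(k)-q_{ij}(k)\big).\tag{2.1b}$$

The two layers can be treated together. Number the LA by $\ell=1,\dots,J$, and give $B_{ij}$ the probability vector $(1-q_{ij},q_{ij})$. The state $\theta=(\theta_{\ell n})$ lists all the probability vectors, and lies in a product $K$ of $J$ simplices. A joint action $a$ is identified with the vertex of $K$ at which each LA $\ell$ puts probability one on its action $a_\ell$. Then (2.1) becomes

$$\theta(k+1)=\theta(k)+b\,G(k),\qquad G(k)=r(k)\,\big(a(k)-\theta(k)\big).\tag{2.2}$$

As $K$ is convex, $\theta(k)$ remains in $K$. The inner product is scaled as $\langle u,v\rangle=(2J)^{-1}\sum u_{\ell n}v_{\ell n}$. In the associated norm $K$ has diameter at most 1, so $|G(k)|\le1$.

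Let $R(a)\in[0,1]$ be the probability of correct classification under the joint action $a$. Define the polynomials

$$\pi_\theta(a)=\prod_\ell\theta_{\ell a_\ell},\qquad f(\theta)=\sum_aR(a)\pi_\theta(a),\qquad H(\theta)=\sum_aR(a)\pi_\theta(a)\,(a-\theta).\tag{2.3}$$

On $K$, $f$ is the expected reward and $|H|\le1$. Let $\Lambda$ be a Lipschitz constant of $H$ on $K$. Since $0\le R\le 1$, it can be chosen to depend only on the numbers of LA and of their actions.

**Lemma 2.1:** Under (A),

$$E[G(k)\mid\theta(k)]=H(\theta(k)).\tag{2.4}$$

For each $\theta(0)\in K$, the ODE $\dot\varphi=H(\varphi)$, $\varphi(0)=\theta(0)$, has a unique solution on $[0,\infty)$, and this solution stays in $K$. Writing $\alpha$ and $\beta$ for the coordinates of $\varphi$ corresponding to $p$ and $q$, the ODE is

$$\dot\alpha_{ijn}=\alpha_{ijn}\Big(\frac{\partial f}{\partial p_{ijn}}-f\Big),\qquad \dot\beta_{ij}=\beta_{ij}(1-\beta_{ij})\frac{\partial f}{\partial q_{ij}},\tag{2.5}$$

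with $f$ and its derivatives evaluated at $(\alpha,\beta)$.

**Proof:** Given $\theta(k)=\theta$, the joint action $a$ is chosen and rewarded with probability $\pi_\theta(a)R(a)$. This is (2.4).

The terms of $f$ with $a_\ell=n$ add up to $\theta_{\ell n}\,\partial f/\partial\theta_{\ell n}$. Hence (2.3) gives the polynomial identities

$$H_{\ell n}=\theta_{\ell n}\Big(\frac{\partial f}{\partial\theta_{\ell n}}-f\Big),\qquad \sum_nH_{\ell n}=f\cdot\Big(1-\sum_n\theta_{\ell n}\Big).\tag{2.6}$$

A polynomial ODE has a unique maximal solution, which exists for all $t\ge 0$ if it stays in a compact set. By (2.6), each of $\varphi_{\ell n}$ and $1-\sum_n\varphi_{\ell n}$ satisfies a scalar equation $\dot u=g(t)u$ with $g$ continuous, so $u(t)=u(0)\exp\int_0^tg$. The former therefore stays nonnegative and the latter stays zero. Thus $\varphi$ stays in $K$ and exists for all $t\geq0$.

For $A_{ij}$, the first identity in (2.6) is the first equation in (2.5). For $B_{ij}$, write $q=q_{ij}$ and $f=(1-q)f_0+qf_1$, where $f_0$ and $f_1$ do not involve $q$. The same identity gives $q(f_1-f)=q(1-q)(f_1-f_0)=q(1-q)\,\partial f/\partial q$. ∎

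**Comment:** Equation (2.5) is the ODE (2.7) of [11]. The lemma only identifies the limit and shows that it is well defined.

Define the interpolated process, which is $(P^b,Q^b)$ in the notation of [11], by

$$\Theta^b(t)=\theta(k)\quad\text{for }t\in[kb,(k+1)b).\tag{2.7}$$

**Theorem 2.1:** Assume (A) and fix any $\theta(0)\in K$. As $b\to0$, $\Theta^b$ converges weakly in the Skorokhod space $D[0,\infty)$ to the solution $\varphi$ of (2.5). Moreover, with $\lambda=2\Lambda+2$, for all $0<b<1$ and $T,\varepsilon>0$,

$$\Pr\Big\{\sup_{t\le T}|\Theta^b(t)-\varphi(t)|>\varepsilon+b\Big\}\le\frac{6e^{\lambda T}b}{\varepsilon^3}.\tag{2.8}$$

**Proof:** For $t\in[kb,(k+1)b)$, let

$$X(t)=\theta(k)+(t-kb)G(k)-\varphi(t),\qquad Y(t)=\theta(k)-\varphi(t).$$

These are the errors of the linear interpolation and of $\Theta^b$. Each is a difference of two points of $K$. The path $X$ is continuous and piecewise $C^1$, with $\dot X=G(k)-H(\varphi)$. Thus

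$$X(0)=0,\qquad |X|\le1,\qquad |Y|\le1,\qquad|X-Y|\le b,\qquad|\dot X|\le2.$$

*Conditioning.* Since $Y(t)$ is a function of $\theta(k)$, (2.4) gives

$$E\langle Y,\dot X\rangle=E\big\langle\theta(k)-\varphi,\;H(\theta(k))-H(\varphi)\big\rangle\le\Lambda E|Y|^2.$$

Replacing $Y$ by $X$ changes each of $\langle Y,\dot X\rangle$ and $|Y|^2$ by at most $2b$. Hence

$$E\langle X,\dot X\rangle\le\Lambda E|X|^2+\lambda b.\tag{2.9}$$

*The square.* Let $I=\int_0^\infty e^{-\lambda t}|X|^2\,dt$, which is at most $1/\lambda$. The function $e^{-\lambda t}|X|^2$ vanishes at $0$ and at $\infty$, so its derivative has integral zero. Taking expectations and using (2.9),

$$0=-\lambda EI+2\int_0^\infty e^{-\lambda t}E\langle X,\dot X\rangle\,dt\le(2\Lambda-\lambda)EI+2b=2(b-EI).\tag{2.10}$$

Therefore $EI\le b$.

*The cube.* Along every path,

$$\frac{d}{dt}\big(e^{-\lambda t}|X|^3\big)\le3e^{-\lambda t}|X|\,\langle X,\dot X\rangle\le6e^{-\lambda t}|X|^2.$$

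Integrating from $0$ gives $e^{-\lambda t}|X(t)|^3\le6I$ for all $t$ simultaneously. Hence

$$E\sup_{t\ge0}e^{-\lambda t}|X(t)|^3\le6b.\tag{2.11}$$

Markov's inequality and $|Y|\le|X|+b$ now give (2.8). So $\Theta^b\to\varphi$ in probability, uniformly on bounded intervals. Uniform convergence on bounded intervals implies Skorokhod convergence, and convergence in probability implies weak convergence. ∎

**Comment:** In [11] the LA may also have different learning parameters. Let LA $\ell$ use $\gamma_\ell b$, with $\gamma_\ell\in(0,1]$ fixed. The $\ell$th blocks of $G$ and $H$, and hence of the ODE, are then multiplied by $\gamma_\ell$. This preserves (2.4), the invariance of $K$, the bounds $|G|,|H|\le1$ and the Lipschitz constant $\Lambda$. The proof and (2.8) hold unchanged. A random initial state is covered by conditioning on $\theta(0)$.

## 3. COMPARISON WITH EARLIER PROOFS

Apart from tightness arguments as in [8], a direct proof has two tasks. It must control the growth of the error, and it must bring the supremum over time inside the probability. Table 1 shows how these are done.

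| Proof | Growth of the error | Supremum over time |
|---|---|---|
| Darling and Norris [4] | Martingale decomposition and Gronwall's lemma | Doob's inequality |
| Warnke [12] | Martingale decomposition and discrete Gronwall's lemma | Maximal Azuma-Hoeffding inequality |
| Armbruster [1] | Taylor's theorem and comparison of moment ODEs | Stays outside the expectation |
| Kara and Martins [6] | Variance and bias, each by Gronwall's lemma | Time grid, union bound and Poisson tail bound |
| Section 2 | Derivative of $e^{-\lambda t}\lvert X\rvert^2$ | Derivative of $e^{-\lambda t}\lvert X\rvert^3$ |

Table 1

These papers treat other or more general processes, which accounts for part of their length. Even when specialized to (2.2), however, the proofs in [4,12] must construct a martingale and apply a maximal inequality to it before invoking Gronwall's lemma. In Section 2 the weight in (2.10) does the work of Gronwall's lemma in one line, and the martingale step is absent.

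It is not present in disguise either. The only probabilistic input to the proof of Theorem 2.1 is (2.4), which conditions on the current state and not on the history. That does not make the accumulated noise a martingale. For example, take $K=[0,1]$, $H=0$, $\theta(0)=1/2$ and $b<1/4$. Let $G(0)$ and $G(1)$ be independent fair signs, let $G(2)=(G(0)-G(1))/2$, and let the later steps be zero. Then (2.4) holds by symmetry and the proof applies, although $G(2)$ is determined by the past and is not identically zero.

The price is in the rate. The bound (2.8) is of order $b$, as is the one from Doob's $L^2$ inequality, but it has $\varepsilon^{-3}$ in place of $\varepsilon^{-2}$. Exponential martingale inequalities give much smaller tails [4,12]. The theorem of [11] asserts no rate, so none of its strength is lost.

## 4. CONCLUSIONS

The weak convergence theorem of [11] has been proved under its original assumptions, for every initial state and every pattern distribution. The only outside result needed, beyond calculus and basic probability, is existence and uniqueness for ODEs. Like the original theorem, the result describes the limit $b\to0$ on bounded intervals of the time $t=kb$. The behaviour as $k\to\infty$ for fixed $b$, and the stability questions also raised in [11], are not addressed.
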